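# Teaching Substitution-Closed Boolean Classes with Constantly Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A cooperative teacher needs only two examples to teach a monomial, however many variables there are. We determine the extent of this phenomenon among all families of Boolean functions that are closed under substituting variables and constants for variables.

Such a family can be taught with constantly many examples, without coding tricks, if and only if its members have circuits with a bounded number of AND and OR gates of unbounded fan-in. The answer is the same for two ways of excluding coding tricks. One is validity in the sense of Goldman and Mathias. The other is invariance under changes of representation, combined with monotonicity. Recursive teaching is universal for both: if any such protocol teaches a closed family with $k$ examples, then recursive teaching does so with $2^{O(k)}$ examples.

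We also determine what coding tricks add. With them, constantly many examples suffice for a closed family exactly when its members depend on boundedly many counters with a fixed threshold and modulus. Where this is a gain, every protocol of the two kinds above needs linearly many examples in the number $n$ of variables. All remaining closed families require $\Omega(\log n)$ examples for infinitely many $n$, under every protocol.

**Keywords:** Teaching dimension, Recursive teaching, Learning Boolean functions, Collusion

## 1. Introduction

Learning a Boolean function from random examples usually becomes more expensive as the number of variables grows. Learning from a cooperative teacher need not. Zilles et al. (2011) showed that, under their recursive teaching protocol, two examples suffice for any monomial. The teacher presents two opposite corners of the subcube on which the monomial is true, and the learner returns the smallest subcube containing both.

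Now suppose the target is a parity function. The teacher could again present two instances, this time differing in exactly the relevant variables. Is this a helpful choice of examples, or merely a code for the target? The same question arises for decision trees, threshold functions and circuits. It is usually approached one class and one protocol at a time. An added difficulty is that the literature offers different definitions of a "coding trick".

This paper addresses the general question: *Which Boolean concept classes can be taught with a number of examples independent of the number of variables, and how does the answer depend on the way coding tricks are excluded?*

We answer it for every *closed* family, that is, every family that is preserved when variables are renamed, identified, or fixed to constants. Monomials, $s$-term DNF formulas, $k$-CNF formulas, decision lists, halfspaces and polynomials of bounded degree all form closed families.

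We call a protocol *fair* if it meets at least one of two conditions.

- It is *valid* (Goldman and Mathias, 1996): additional correctly labeled examples never mislead the learner.
- It is *invariant* (Zilles et al., 2011) and *monotonic*: the learner does not depend on the names of instances and labels, and the sample size does not grow when concepts are removed or instances are added.

Recursive teaching meets both. Our main result, Theorem 15, sorts all closed families into the three types in Table 1.

| members of the family | best fair protocol, and recursive teaching | best protocol with coding tricks | examples |
|---|---|---|---|
| are functions of boundedly many monomials | $O(1)$ | $O(1)$ | $s$-term DNF, circuits with $s$ gates ($s$ fixed) |
| are not, but are functions of boundedly many counters | $\Theta(n)$ | $O(1)$ | parities, single equations modulo 3 |
| are neither | $\Omega(\log n)$ infinitely often | $\Omega(\log n)$ infinitely often | decision lists, 2-CNF, halfspaces |

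Table 1: The number of examples needed for closed families over $n$ variables. A counter counts true literals up to a fixed threshold and modulo a fixed number.

The first row extends the result on monomials to circuits of any depth. The recursive teaching dimension of circuits with $s$ gates is at most $2^{O(s)}$, regardless of the number of variables and wires. No fair protocol avoids the exponential dependence on $s$.

The other rows show that there are no further closed examples. In particular, the two definitions of fairness agree on which closed families admit constant sample size, and neither admits a protocol that achieves this where recursive teaching fails. Zilles et al. (2011) left the optimality of their protocols open, and for closed families and constant sample size this settles it for recursive teaching. For arbitrary concept classes the corresponding statement is false (Simon, 2023).

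Finally, we prove that monotonicity cannot be dropped from the second condition. An invariant protocol can teach monomials and parities *together* with two examples, while every invariant protocol needs $n+1$ examples for the parities and their complements alone. This confirms the suggestion of Zilles et al. (2011) that nonmonotonicity can be inherent in cooperative teaching.

## 2. Related work

The teaching dimension is due to Goldman and Kearns (1995) and Shinohara and Miyano (1991). Balbach (2008) analyzed cooperative variants of it for several Boolean classes, and Lee et al. (2007) studied its average for DNF formulas. Zilles et al. (2011) introduced the recursive teaching dimension and proved that it equals 2 for monomials. Doliwa et al. (2014) bounded it for intersection-closed classes. Gao et al. (2017) obtained constant bounds for halfspaces over real vector spaces in the related preference-based model. We are not aware of an earlier characterization of the Boolean classes with such bounds.

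Kirkpatrick et al. (2019) identified the optimal sample size of valid protocols, the no-clash teaching dimension. It can equal 1 while the recursive teaching dimension is unbounded (Simon, 2023). For classes of VC dimension $d$, the worst case of both parameters is $\Theta(d^2)$ (Hu et al., 2017; Hanneke and Shaeiri, 2026). Such bounds do not decide our question, since the VC dimension of monomials already grows with $n$. The two forms of monotonicity that we use were proposed as requirements on teaching models by Mansouri et al. (2022).

Classes closed under substitution have been studied in their own right, for instance by Pippenger (2002). Our Theorem 12 gives a jump in their possible growth rates, analogous to the jumps known for hereditary graph classes (Scheinerman and Zito, 1994; Balogh et al., 2000). Functions of boundedly many counters also appear in Szegedy's (1993) characterization of bounded communication under all partitions of the variables. Chakraborty et al. (2012) related a small number of permuted copies of a function to partial symmetry.

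Three earlier arguments are used below, with proofs included: Bochert's (1889) bound for permutation groups without 3-cycles, the edge counting of Kirkpatrick et al. (2019), and a rank argument in the style of Haemers (1979).

## 3. Protocols and closed families

Logarithms are to base 2. A *concept class* $C$ is a nonempty set of functions from a finite instance space $X$ to $\{0,1\}$. A *sample* is a subset of $X\times\{0,1\}$. We identify a concept with its graph, so that $S\subseteq c$ means that $c$ is consistent with $S$.

### 3.1 Two ways of excluding coding tricks

**Definition 1** *A protocol $P$ assigns to every concept class $C$ a teacher $\tau_C$, which maps concepts to samples, and a learner $\lambda_C$, which is a partial map from samples to $C$. We require $\tau_C(c)\subseteq c$ and $\lambda_C(\tau_C(c))=c$ for all $c\in C$. The cost of $P$ on $C$ is $P(C)=\max_{c\in C}|\tau_C(c)|$.*

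Every teacher is injective. Over $\{0,1\}^n$ there are at most $(2^{n+1}+1)^k$ samples of size at most $k$. Hence every protocol satisfies, for every class $C$ over $\{0,1\}^n$,

$$\log|C|\le (n+2)\,P(C). \tag{1}$$

A *change of representation* is a map $\theta(x,l)=(\pi(x),\,l\oplus\varepsilon(x))$, where $\pi$ is a bijection between two instance spaces and $\varepsilon(x)\in\{0,1\}$. It acts on samples, concepts and classes.

**Definition 2** *Let $P$ be a protocol.*

1. *$P$ is valid if $\lambda_C(S)=c$ whenever $c\in C$ and $\tau_C(c)\subseteq S\subseteq c$.*
2. *$P$ is invariant if $\lambda_C(S)=c$ implies $\lambda_{\theta C}(\theta S)=\theta c$ for every change of representation $\theta$.*
3. *$P$ is monotonic if $P(C')\le P(C)$ whenever $C'\subseteq C$, and also whenever $C'$ arises from $C$ by extending each concept in one way to a larger instance space.*

*$P$ is fair if it is valid, or if it is both invariant and monotonic.*

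Invariance is the condition that Zilles et al. (2011, Definition 13) call collusion-freeness. We impose it on the learner only, so that the teacher may break ties between symmetric samples. This makes our lower bounds stronger.

Each condition will be used through one immediate consequence.

- **(V)** If $P$ is valid, there are no distinct $c,c'\in C$ with $\tau_C(c)\subseteq c'$ and $\tau_C(c')\subseteq c$. Otherwise the learner would have to return both on the union of the two samples.
- **(I)** If $P$ is invariant, $\theta C=C$, and $\theta$ fixes $\tau_C(c)$, then $\theta c=c$.

### 3.2 The recursive teaching dimension

Let $TD(c,C)$ be the least size of a sample with which $c$ is the only consistent member of $C$. The recursive teaching protocol of Zilles et al. (2011, Section 7.1) is valid and invariant. Its cost is the *recursive teaching dimension*, which satisfies (Doliwa et al., 2014)

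$$RTD(C)=\max_{\emptyset\ne D\subseteq C}\ \min_{c\in D}\ TD(c,D). \tag{2}$$

By (2), this protocol is also monotonic. Repeatedly choosing a minority label on an instance where the remaining concepts disagree shows that

$$\min_{c\in D}TD(c,D)\le\log|D|,\qquad\text{and hence}\qquad RTD(C)\le\log|C|. \tag{3}$$

### 3.3 Families of Boolean functions

A *family* is a sequence $\mathcal C=(C_n)_{n\ge1}$, where $C_n$ is a concept class over $\{0,1\}^n$.

**Definition 3** *A minor of $f(x_1,\dots,x_n)$ is a function of variables $y_1,\dots,y_m$ obtained by replacing each $x_i$ by $0$, by $1$, or by some $y_j$. Not every $y_j$ has to be used. A family is closed if it contains all minors of its members.*

A monomial is a conjunction of literals. A *$(t,p)$-counter* is given by a set of literals. It maps an instance to the pair $(\min\{z,t\},\ z\bmod p)$, where $z$ is the number of true literals in the set.

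**Definition 4** *A family is conjunctive if there is an $s$ such that every member is a function of the values of at most $s$ monomials. It is a counting family if there are $s,t,p\ge 1$ such that every member is a function of the values of at most $s$ $(t,p)$-counters.*

Every conjunctive family is a counting family, with $t=p=1$.

By a *circuit* we mean a circuit of AND and OR gates of unbounded fan-in, in which negations are free. The literals entering a gate directly affect it only through one monomial. A circuit with $s$ gates therefore computes a function of $s$ monomials. Conversely, a function of $s$ monomials has a circuit with at most $s+2^s+1$ gates. So a family is conjunctive exactly when its members have circuits with a bounded number of gates.

## 4. Teaching functions of few monomials

A function of few monomials treats its variables in only a few different ways. There are still exponentially many ways to distribute the variables among these roles. The main task is to determine this distribution with constantly many examples.

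### 4.1 Blocks and profiles

Two variables are *twins* for $f$ if exchanging them leaves $f$ unchanged. This is an equivalence relation, and we call its classes the *blocks* of $f$. For an integer $b\ge2$ let

$$\mu_b(f)=\sum_{B\text{ a block of }f}\min\{|B|,b\}.$$

Fix all variables outside a block $B$ of size $N$. The value of $f$ is then $F(z)$, where $z$ is the number of ones in $B$, for some $F:\{0,\dots,N\}\to\{0,1\}$. We call $F$ a *profile* of $B$, of *length* $N$.

**Definition 5** *A profile $F$ of length $N$ is flat if $F(1)=\dots=F(N-1)$. A block is flat if all its profiles are flat.*

The *state* of a set of variables in an instance is $0$ if they are all 0, $1$ if they are all 1, and $*$ otherwise. Thus $f$ depends on a flat block only through its state.

Let $A$ and $B$ be distinct flat blocks of size at least 2. We say that $A$ *masks* $B$ if the following holds: whenever $B$ has a state $\beta\in\{0,1\}$ and $A$ does not have state $\beta$, changing the state of $B$ to $*$ leaves the value of $f$ unchanged. For a monomial, the block of unnegated variables masks the block of irrelevant variables, but not conversely.

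**Lemma 6** *The masking relation of a function has no directed cycle.*

*Proof.* Suppose it has one, and let $U$ be the union of the blocks on the cycle. Consider an instance in which $U$ has state $*$.

If some block on the cycle has a state $\beta\in\{0,1\}$, then not all of them have state $\beta$. So some block has state $\beta$ while its predecessor does not. We may change the state of that block to $*$ without changing the value of $f$, and $U$ still has state $*$. Repeating this, we bring all blocks on the cycle into state $*$.

Hence $f$ depends on $U$ only through its state. All variables in $U$ are then twins, a contradiction. □

### 4.2 Teaching the blocks

**Theorem 7** *Let $\mathcal C$ be a closed family, $b\ge2$ and $m\ge1$. Suppose that, for every member $f$, all blocks of size at least $b$ are flat and $\mu_b(f)\le m$. Then, for all $n$,*

$$RTD(C_n)\le 2m^2+\log|C_m|.$$

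*Proof.* Call a block *large* if it has at least $b$ variables, and *small* otherwise. The *height* $h(B)$ of a large block is the length of a longest path of large blocks in the masking relation that ends in $B$. By Lemma 6 this is finite, and $h(B)>h(A)$ if $A$ masks $B$. Associate four numbers with $f$:

- the number $K(f)$ of blocks;
- the number $\mu_b(f)$;
- the number $\nu(f)$ of ordered pairs $(A,B)$ of distinct large blocks such that $A$ does not mask $B$;
- the sum $\eta(f)$ of $|B|\,h(B)$ over all large blocks $B$.

Let $D\subseteq C_n$ be nonempty. Choose $f\in D$ for which $(K,\mu_b,\nu,\eta)$ is lexicographically largest. In each block $B$ of $f$, *mark* $\min\{|B|,b\}$ variables. Form a sample $S\subseteq f$ from the following instances.

(a) For any two marked variables in different blocks, take two instances that differ by exchanging these variables and have different labels.

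(b) For every pair $(A,B)$ counted by $\nu(f)$, take instances $x,x'$ with different labels, of the following form. In $x$, the block $B$ has a state $\beta\in\{0,1\}$. At least one marked variable of $A$, and all unmarked variables of $A$, have the value $1-\beta$. The instance $x'$ arises from $x$ by flipping one marked variable of $B$.

The instances in (b) exist. A witness that $A$ does not mask $B$ gives $A$ the state $1-\beta$ or $*$. In the second case we realize the state by setting one marked variable of $A$ to $\beta$ and the rest of $A$ to $1-\beta$.

There are at most $m$ marked variables and at most $m/2$ large blocks, so $|S|\le2m^2$.

*Claim.* Every $f'\in D$ consistent with $S$ has the same blocks as $f$.

We use the maximality of the four numbers in turn.

*Step 1.* By (a), marked variables from different blocks of $f$ lie in different blocks of $f'$. Thus $K(f')\ge K(f)$, and equality holds. Consequently the marked variables of each block $B$ of $f$ lie in a single block $B'$ of $f'$, and $B\mapsto B'$ is a bijection.

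*Step 2.* We have $|B'|\ge\min\{|B|,b\}$. Thus $\mu_b(f')\ge\mu_b(f)$, and equality holds. Consequently $B'=B$ if $B$ is small, and $B'$ is large if $B$ is large.

*Step 3.* Let $A,B,\beta,x,x'$ be as in (b). The block $B'$ is flat and $f'(x)\ne f'(x')$, so $B'$ has different states in $x$ and $x'$. In $x'$ its state is $*$, because its marked variables take both values. So its state in $x$ is $\beta$. This has two consequences.

- $A'$ does not mask $B'$ for $f'$, since a marked variable of $A$ has the value $1-\beta$ in $x$.
- $A\cap B'=\emptyset$, since the marked variables of $A$ lie in $A'$ and the unmarked ones have the value $1-\beta$ in $x$.

The first gives $\nu(f')\ge\nu(f)$, and equality holds. So $B\mapsto B'$ is an isomorphism of the masking relations on large blocks, and it preserves heights.

*Step 4.* Consider a variable in a large block $A$. By Step 2 it lies in $B'$ for some large block $B$. By the second consequence in Step 3, either $B=A$ or $A$ masks $B$. Its contribution to $\eta(f')$ is therefore at least its contribution to $\eta(f)$, and is strictly larger if $B\ne A$. Since $\eta(f')\le\eta(f)$, we always have $B=A$. This proves the claim.

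Let $D'$ be the set of members of $D$ consistent with $S$. In each large block, identify all unmarked variables with one marked variable. All three states of the block remain attainable. By the claim, distinct members of $D'$ thus have distinct minors on at most $m$ variables, and $|D'|\le|C_m|$.

By (3), some member of $D'$ is singled out within $D'$ by at most $\log|C_m|$ examples. Together with $S$, these single it out within $D$. The theorem follows from (2). □

### 4.3 Teaching circuits

The first assertion below needs no closure assumption.

**Theorem 8**

1. *If every member of a class $C$ over $\{0,1\}^n$ is a function of $s\ge1$ monomials, then $RTD(C)\le20\cdot81^s$. In particular, this holds for circuits with $s$ gates.*
2. *For $\ell\ge1$, every fair protocol has cost at least $2^{\ell-1}$ on the class of circuits with at most $3\ell+1$ gates over $2^\ell$ variables.*

*Proof.* Assertion 1. By monotonicity it suffices to treat the closed family $\mathcal C$ of all functions of $s$ monomials. Fix a member and discard its contradictory monomials.

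The *kind* of a variable records, for each monomial, whether the variable occurs unnegated, negated, or not at all. Variables of the same kind are twins, so there are at most $3^s$ blocks.

Let $b=2\cdot3^s+1$. A block of size $N\ge b$ contains three variables of the same kind. For $1\le z\le N-2$, choose an assignment to the block with $z$ ones in which these variables have the values $1,0,0$. Flipping the third changes no monomial, because any monomial containing it is falsified by one of the first two. Thus $F(z)=F(z+1)$ for every profile $F$ of the block, and the block is flat.

Theorem 7 applies with $m=3\cdot9^s$. Since $\log|C_m|\le2^s+2ms$, it gives the bound $18\cdot81^s+2^s+6s\,9^s\le20\cdot81^s$.

Assertion 2. Call a class an *$n$-cube* if its $2^n$ members take all labelings on $n$ special instances and agree on all other instances. We first show:

$$\text{every fair protocol has cost at least } n/2 \text{ on a class containing an } n\text{-cube.} \tag{4}$$

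There are $n2^{n-1}$ pairs of members of the cube that differ on exactly one instance. By (V), a valid teacher uses that instance for at least one member of the pair. Each example in a sample serves at most one pair, so some sample has size at least $n/2$.

For an invariant monotonic protocol, pass to the cube itself. Flipping the label of one special instance preserves the cube and moves every concept. By (I), every sample must contain all $n$ special instances. This proves (4).

Now index $n=2^\ell$ variables by strings of $\ell$ bits. Let $M_{j,\beta}$ be the conjunction of the variables whose index has $j$-th bit $\beta$. For a set $Q$ of indices put

$$f_Q=\bigwedge_{i\in Q}x_i\ \wedge\ \bigwedge_{j=1}^{\ell}(M_{j,0}\vee M_{j,1}).$$

This is a circuit with $3\ell+1$ gates. It accepts the all-ones instance and rejects every instance with two or more zeros. It accepts the instance whose only zero is $x_i$ exactly if $i\notin Q$. The functions $f_Q$ thus form an $n$-cube, and (4) applies. □

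## 5. What coding tricks can achieve

By (1), a protocol of constant cost can exist only if $|C_n|\le2^{O(n)}$. We show that, for a closed family, this restriction alone forces a rigid structure.

A *profile of a family* is a profile of a block of one of its members. If $F$ is a profile of length $N$ of a closed family, then fixing and identifying variables gives

$$\big(y\mapsto F(w+a_1y_1+\dots+a_ny_n)\big)\in C_n \tag{5}$$

for all nonnegative integers $w,a_1,\dots,a_n$ with sum at most $N$.

We say that $F$ has *period $q$ with margin $t$* if $F(z)=F(z+q)$ whenever $t\le z$ and $z+q\le N-t$.

### 5.1 Profiles are periodic

**Lemma 9** *Let $\mathcal C$ be closed, $r\ge2$, and $|C_{3r}|<r^r$. Then every profile of $\mathcal C$ has a period $q$ with $1\le q<r$ and margin $r^2$.*

*Proof.* Suppose a profile $F$ of length $N$ has no such period. For each $q\in\{1,\dots,r-1\}$ choose $w_q$ with

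$$r^2\le w_q\le N-r^2-q\qquad\text{and}\qquad F(w_q)\ne F(w_q+q).$$

Choose nonnegative integers $d_1,\dots,d_{r-1}$ whose partial sums are the numbers $w_q-r$ in nondecreasing order. For $a\in\{1,\dots,r\}^r$ define

$$g_a(u,v,y)=F\Big(\sum_{j=1}^{r-1}d_ju_j+\sum_{j=1}^r v_j+\sum_{j=1}^r a_jy_j\Big).$$

The coefficients sum to at most $\max_q w_q+r^2\le N$. By (5), with one unused variable, $g_a\in C_{3r}$.

Let $a\ne a'$, say $a_i<a'_i$, and put $q=a'_i-a_i$. Choose $u$ so that the first sum is $w_q-r$, choose $v$ so that the second is $r-a_i$, and let $y$ be the $i$-th unit vector. On this instance $g_a$ has the value $F(w_q)$ and $g_{a'}$ has the value $F(w_q+q)$. So the $r^r$ functions $g_a$ are distinct, a contradiction. □

### 5.2 There are few blocks

**Lemma 10** *Let $Y$ be a set of $m$ variables of a function $g$ that contains at most $b$ variables from each block. Then permuting $Y$ yields at least $\lceil m/4\rceil!\,/\,b^m$ distinct functions.*

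*Proof.* Let $Y_1$ consist of the variables in $Y$ that have no other twin in $Y$, and let $Y_2=Y\setminus Y_1$. Put $m_i=|Y_i|$, and let $G_i$ be the group of permutations of $Y_i$ that preserve $g$. Permuting $Y_i$ yields $m_i!/|G_i|$ functions.

Case 1. $m_2\ge m/2$.

The group $G_2$ permutes the twin classes within $Y_2$, of which there are at most $m_2/2$. So $|G_2|\le\lfloor m_2/2\rfloor!\,b^{m_2}$, and $m_2!/|G_2|\ge\lceil m_2/2\rceil!/b^m$.

Case 2. $m_1\ge m/2$.

Every rearrangement of three bits is a cyclic shift of them. A 3-cycle in $G_1$ would therefore make its three variables twins, so $G_1$ contains none.

We now use Bochert's argument. Let $Z\subseteq Y_1$ be a smallest set that is fixed pointwise by no element of $G_1$ other than the identity. Suppose $|Z|>m_1/2$. Then some $\sigma\ne\mathrm{id}$ in $G_1$ fixes $Y_1\setminus Z$ pointwise. It moves some $z\in Z$. Also, some $\rho\ne\mathrm{id}$ in $G_1$ fixes $Z\setminus\{z\}$ pointwise, and it must move $z$. The supports of $\sigma$ and $\rho$ meet exactly in $z$. Their commutator is then a 3-cycle, which is impossible.

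Hence $|Z|\le m_1/2$. The permutations of $Y_1\setminus Z$ lie in distinct cosets of $G_1$, so $m_1!/|G_1|\ge\lceil m_1/2\rceil!$. □

To apply this lemma, we shrink the large blocks of a function without creating twins across blocks.

**Lemma 11** *Let $\mathcal C$ be closed, and suppose all its profiles have period $p\ge1$ with margin $t\ge1$. Let $b=t+p$, let $f$ be a member, and let $m=\mu_b(f)$. Then*

$$|C_{2m}|\ge\lceil m/4\rceil!\,/\,b^m.$$

*Proof.* Mark $\min\{|B|,b\}$ variables in each block $B$ of $f$. In each block, identify all unmarked variables with one new variable. This gives a minor $g$ on at most $2m$ variables. By Lemma 10 it suffices to show that marked variables $i,j$ from different blocks of $f$ are not twins for $g$.

Take an instance on which exchanging $i$ and $j$ changes the value of $f$. We modify it block by block, so that the unmarked variables of each block become equal. Each modification will preserve the value of $f$ both before and after the exchange.

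Let $B$ be a block with $|B|>b$. Put $B^\circ=B\setminus\{i,j\}$, and let $z$ be the number of ones in $B^\circ$. The set $B^\circ$ contains at least $t+p-1$ marked variables.

- If $z<t$, move all ones of $B^\circ$ to its marked variables.
- Otherwise, if $|B^\circ|-z<t$, move all zeros of $B^\circ$ to its marked variables.
- Otherwise choose $z'\in\{t,\dots,t+p-1\}$ with $z'\equiv z\pmod p$. Set $z'$ marked variables of $B^\circ$ to 1 and the rest of $B^\circ$ to 0.

In the first two cases the number of ones in $B$ is unchanged. In the third, the old and new numbers are congruent modulo $p$ and both lie between $t$ and $|B|-t$, whatever the values of $i$ and $j$. So the values of $f$ are preserved.

The final instance corresponds to an instance of $g$ on which exchanging $i$ and $j$ changes the value. □

**Theorem 12** *For a closed family $\mathcal C$ the following are equivalent.*

1. *Some protocol has bounded cost on the classes $C_n$.*
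2. *$\log|C_n|\le\frac19\,n\log n$ for all sufficiently large $n$.*
3. *There is an $r\ge2$ with $|C_{3r}|<r^r$, and the members of $\mathcal C$ have boundedly many blocks.*
4. *$\mathcal C$ is a counting family.*
5. *$\log|C_n|=O(n)$.*

*Proof.* 1 ⇒ 2. This follows from (1).

2 ⇒ 3. Every sufficiently large $r$ satisfies $|C_{3r}|<r^r$. Fix one. By Lemma 9, all profiles have period $p=r!$ with margin $t=r^2$. For $b=t+p$, the logarithm of the bound in Lemma 11 is $(\frac14-o(1))\,m\log m$. For large $m$ this exceeds $\frac19\cdot2m\log(2m)$. So $\mu_b$ is bounded on $\mathcal C$, and with it the number of blocks.

3 ⇒ 4. Let $t=r^2$ and $p=r!$. By Lemma 9, the value $F(z)$ of a profile of length $N$ is determined by $\min\{z,t\}$, $\min\{N-z,t\}$ and $z\bmod p$. So each member depends on each of its blocks only through two $(t,p)$-counters, one for the variables and one for their negations.

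4 ⇒ 5. There are at most $4^{sn}$ choices of $s$ counters, and boundedly many functions of their values.

5 ⇒ 1. For a suitable constant $k$ and all large $n$ we have $\binom{2^n}{k}\ge|C_n|$. Teacher and learner agree on a different set of $k$ instances for each concept. For the finitely many remaining $n$, the teacher presents all examples. □

## 6. Why counting is hard to teach

The protocol at the end of the last proof is a pure coding trick, since its learner ignores the labels. We now show that a fair protocol cannot imitate it once long profiles fail to be flat.

**Lemma 13** *Let $\mathcal C$ be closed, $r\ge2$, $|C_{3r}|<r^r$, and $n\ge r+2$. Suppose $\mathcal C$ has a profile of length $N\ge2r^2+r(n+1)$ that is not flat. Then at least one of the following holds.*

1. *$C_n$ contains an $n$-cube.*
2. *There are a prime $p<r$ and a map $\varphi:\mathbb F_p\to\{0,1\}$ with $\varphi(0)\ne\varphi(1)$ such that $C_n$ contains all functions*
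$$f_a(y,u)=\varphi(a\cdot y+u_1+\dots+u_r),\qquad a\in\mathbb F_p^{\,n-r}.$$

*Proof.* Let $F$ be the profile, $t=r^2$, and $q$ the least period of $F$ with margin $t$. By Lemma 9, $q<r$.

Case 1. $q=1$.

Then $F$ has a constant value $\gamma$ on $\{t,\dots,N-t\}$. Since $F$ is not flat, it differs from $\gamma$ somewhere in $\{1,\dots,N-1\}$.

Suppose this happens below $t$, and let $w\ge1$ be the largest such argument below $t$. For $a\in\{1,2\}^n$, the function $F(w-1+a\cdot y)$ belongs to $C_n$ by (5). All its arguments are at most $t+2n\le N-t$. Its value is $F(w-1)$ at $y=0$, and $\gamma$ whenever $y$ has at least two ones. At the $i$-th unit vector its value is $\gamma$ exactly if $a_i=2$. These functions form an $n$-cube.

If $F$ differs from $\gamma$ between $N-t$ and $N-1$, apply the same argument to $z\mapsto F(N-z)$ and the complemented instances. The resulting functions $F\big(N-w+1-\sum_i a_i+a\cdot y\big)$ again have the form (5).

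Case 2. $q>1$.

Let $p$ be a prime divisor of $q$, and let $d=q/p$. Since $d$ is not a period, there is a $w$ with $t\le w\le N-t-d$ and $F(w)\ne F(w+d)$. Subtracting multiples of $q$, we may assume $w<t+q$. Put $\varphi(z)=F(w+dz)$ for $0\le z<p$.

For $a\in\{0,\dots,p-1\}^{n-r}$ consider

$$F\big(w+d\,(a\cdot y+u_1+\dots+u_r)\big).$$

Each variable has a coefficient smaller than $r$, so all arguments lie between $t$ and $t+r(n+1)\le N-t$. The function belongs to $C_n$ by (5), and it equals $f_a$ by periodicity. □

**Theorem 14** *Under the assumptions of Lemma 13, every fair protocol $P$ satisfies*

$$P(C_n)\ge\frac{n-r}{10r}.$$

*Proof.* If $C_n$ contains an $n$-cube, use (4). Otherwise let $m=n-r\ge2$ and consider the functions $f_a$ of Lemma 13.

These functions are distinct. Indeed, if $f_a=f_{a'}$ and $a_i\ne a_i'$, then $\varphi(a_i+z)=\varphi(a'_i+z)$ for all $z\in\mathbb F_p$. As $p$ is prime, $\varphi$ would be constant.

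Case 1. $P$ is valid.

Let $k=P(C_n)$. Define a matrix $M$ over $\mathbb F_p$ with rows and columns indexed by $\{0,1\}^m$. Its entry $M(a,a')$ is 1 if $f_{a'}$ is consistent with the teacher's sample for $f_a$, and 0 otherwise.

By (V), the entrywise product of $M$ and its transpose is the identity matrix. This product is a submatrix of their Kronecker product, so

$$2^m\le(\operatorname{rank}M)^2.$$

On a fixed instance, the label given by $f_{a'}$ is a polynomial in $a'$ of degree at most $p-1$. So each row of $M$ is a multilinear polynomial on $\{0,1\}^m$ of degree at most $k(p-1)$. If $k(p-1)\le m/10$, then

$$\operatorname{rank}M\le\sum_{j\le m/10}\binom mj\le2^{H(1/10)\,m}<2^{m/2},$$

where $H$ is the binary entropy function. This is a contradiction, so $k>m/(10r)$.

Case 2. $P$ is invariant and monotonic.

Pass to the subclass of the functions $f_a$, and extend them by the same formula to $\mathbb F_p^m\times\{0,1\}^r$. Neither step increases the cost.

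Fix $a\ne0$ and suppose its sample has at most $m-2$ examples. Choose $v$ with $a\cdot v\ne0$. Choose $\xi\ne0$ orthogonal to $v$ and to the $y$-parts of all instances in the sample. The map

$$(y,u)\mapsto\big(y+(\xi\cdot y)\,v,\ u\big)$$

is a bijection that preserves the class and fixes the sample. It sends $f_a$ to $f_{a-(a\cdot v)\xi}\ne f_a$, contradicting (I). Hence the cost is at least $m-1\ge m/(10r)$. □

## 7. Recursive teaching versus arbitrary protocols

### 7.1 The classification

**Theorem 15** *Let $\mathcal C$ be a closed family.*

1. *If $\mathcal C$ is conjunctive, then $RTD(C_n)=O(1)$.*
2. *If $\mathcal C$ is a counting family but not conjunctive, then some protocol has cost $O(1)$, every fair protocol has cost $\Omega(n)$, and $RTD(C_n)=\Theta(n)$.*
3. *If $\mathcal C$ is not a counting family, then every protocol has cost at least $\frac1{10}\log n$ for infinitely many $n$.*

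*The implied constants depend on $\mathcal C$. In particular, the following are equivalent:*

- *$\mathcal C$ is conjunctive;*
- *$RTD(C_n)$ is bounded;*
- *some valid protocol has bounded cost on $\mathcal C$;*
- *some invariant monotonic protocol has bounded cost on $\mathcal C$.*

*Proof.* Assertion 1 is Theorem 8.1.

Assertion 2. Theorem 12 provides a protocol of bounded cost, an $r$ with $|C_{3r}|<r^r$, and a bound on the number of blocks. With (3) it also gives $RTD(C_n)=O(n)$.

Suppose all sufficiently long profiles were flat. The state of a block is determined by two monomials, and a block of bounded size is determined by its individual variables. So $\mathcal C$ would be conjunctive. Hence there are arbitrarily long profiles that are not flat, and Theorem 14 applies to every $n\ge r+2$.

Assertion 3. By Theorem 12, $\log|C_n|>\frac19n\log n$ for infinitely many $n$. Apply (1).

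The equivalence follows, since recursive teaching is valid, invariant and monotonic. □

The loss incurred by using recursive teaching can be bounded independently of the family.

**Theorem 16** *Let $\mathcal C$ be closed, and suppose a fair protocol has cost at most $k\ge1$ on every $C_n$. Then $RTD(C_n)\le2^{O(k)}$ for all $n$, with an absolute implied constant.*

*Proof.* By (1), $\log|C_n|\le k(n+2)$ for all $n$. For $r=2^{5k}$ this gives $\log|C_{3r}|\le4kr<r\log r$. Put

$$n_0=r+10rk+1,\qquad t=2r^2+r(n_0+1),\qquad b=t+1.$$

Then $b=2^{O(k)}$. By Theorem 14 with $n=n_0$, every profile of length at least $t$ is flat. So all profiles have period 1 with margin $t$, the shorter ones vacuously.

For a member $f$ with $m=\mu_b(f)$, Lemma 11 yields

$$\Big(\frac m{4e}\Big)^{m/4}\le\lceil m/4\rceil!\le b^m\,2^{k(2m+2)}\le(2^{4k}b)^m.$$

Thus $\mu_b$ is bounded on $\mathcal C$ by $m_0=\lceil4e\,2^{16k}b^4\rceil=2^{O(k)}$. Theorem 7 gives $RTD(C_n)\le2m_0^2+k(m_0+2)$. □

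### 7.2 No growth between constant and logarithmic

For recursive teaching, the logarithmic lower bound holds for all large $n$, and its order cannot be improved.

**Theorem 17**

1. *For every closed family, either $RTD(C_n)$ is bounded or $RTD(C_n)\ge\frac1{20}\log n$ for all sufficiently large $n$.*
2. *There is a closed family with $RTD(C_n)=\Theta(\log n)$.*

*Proof.* Assertion 1. By Theorem 15 we may assume that $\mathcal C$ is not a counting family. Adding an unused variable only duplicates instances, so $RTD(C_n)$ is nondecreasing by (2). If $|C_{3r}|\ge r^r$ for all $r\ge2$, the assertion follows from (1).

Otherwise Lemmas 9 and 11 apply with a fixed $b$, and by Theorem 12 the number of blocks is unbounded. For large $n$ let $j=\lfloor\sqrt{n/(4b)}\rfloor$. Among the members with more than $j$ blocks, choose $f$ with the fewest variables.

The two restrictions of $f$ on its first variable have at most $j$ blocks each. Variables that are twins for both restrictions are twins for $f$. So $f$ has at most $j^2+1$ blocks, and $m=\mu_b(f)$ satisfies $j<m\le n/2$. By Lemma 11 and (1),

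$$RTD(C_n)\ge RTD(C_{2m})\ge\big(\tfrac18-o(1)\big)\log m\ge\big(\tfrac1{16}-o(1)\big)\log n.$$

Assertion 2. Let $C_n$ consist of all conjunctions of equations $x_i=x_j$, $x_i=0$ and $x_i=1$. This family is closed. Distinct partitions of the variables give distinct members, so $\log|C_n|=\Omega(n\log n)$. The lower bound follows from (1).

In a subclass $D$, choose $f$ whose set of positive instances is maximal under inclusion. If that set is empty, then $D=\{f\}$. Otherwise $f$ forces some variables to 0 and some to 1, and divides the rest into groups of equal variables.

Let $\ell=\lceil\log(n+2)\rceil$. Give the forced variables the words $0^\ell$ and $1^\ell$, respectively. Give the groups pairwise distinct other words of length $\ell$. Reading the words position by position yields $\ell$ positive instances. Every equation satisfied by all of them is implied by $f$. By maximality, $f$ is the only consistent member of $D$. Hence $RTD(C_n)\le\ell$. □

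## 8. The role of monotonicity

We return to the two examples for parities from the introduction. They become acceptable to an invariant learner once the monomials are added to the class, because the monomials reveal which instances are adjacent.

Let $L_n$ be the class of affine functions over $\mathbb F_2$, that is, the parities and their complements. Let $U_n$ be the union of $L_n$ and the class of monomials. Both families are closed.

**Theorem 18** *Every invariant protocol has cost at least $n+1$ on $L_n$. Some invariant protocol has cost at most 2 on $U_n$ for all $n\ge4$.*

*Proof.* For any set of at most $n$ instances, some nonzero $g\in L_n$ vanishes on all of them. Flipping the labels on the positive instances of $g$ preserves $L_n$, fixes every sample on that set, and moves every concept. The first statement follows from (I).

For the second, let $\theta$ be a change of representation with $\theta U_n=U_n$. Each instance is labeled 1 by at most $2^n$ monomials and $2^n$ affine functions. Since $|U_n|>3^n>2^{n+2}$, the label 1 is everywhere in the minority, so $\theta$ flips no labels. The concepts with exactly two positive instances are the edges of the hypercube. So $\theta$ is an automorphism of the hypercube, that is, it permutes and negates variables.

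Define a learner on $U_n$ as follows.

- On the empty sample, return the constant 0.
- On a nonempty sample of positive examples, return the smallest subcube containing them.
- On two examples with at least one negative label, return the consistent affine function whose relevant variables are those on which the two instances differ, if there is one. There is at most one.

This learner commutes with every such $\theta$. A satisfiable monomial is taught by two opposite corners, which may coincide. A nonconstant affine function is taught by a negative instance and the instance obtained from it by flipping all relevant variables.

Transfer teacher and learner to every other representation of $U_n$. The transferred learner does not depend on the chosen change of representation, by the commutation just noted. Use recursive teaching on all remaining classes. The resulting protocol is invariant. □

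So every invariant protocol that teaches $U_n$ with at most $n$ examples is nonmonotonic. Moreover, $(U_n)$ is not conjunctive, by Theorem 8.1 and the lower bound for $L_n$. Monotonicity therefore cannot be omitted from Theorem 15.

## 9. Conclusions

For families closed under substitution, teaching with constantly many examples has a structural description. Without coding tricks it is possible exactly for circuits with boundedly many AND and OR gates. This holds for both notions of fairness considered here, and recursive teaching succeeds in every such case. Coding tricks add exactly the ability to count up to a fixed threshold and modulo a fixed number.

Some questions remain. The converse direction needs a closure assumption, since a class consisting of a single complicated function requires no examples at all. The subset teaching protocol of Zilles et al. (2011) is neither valid nor monotonic, so it is constrained only by the third assertion of Theorem 15. More generally, Theorem 18 shows that invariance alone permits constant cost for some nonconjunctive counting families and not for others, and we have not classified these. Finally, we do not know whether the exponential bound in Theorem 16 can be replaced by a polynomial one.
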